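# Sharp Sample-Size Thresholds for Estimating a Precision Matrix with a Sparse Random Root

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well a precision matrix can be estimated from Gaussian data when one of its roots is a sparse random matrix. The root has independent, symmetrically distributed, bounded weights and on average $d$ non-zero entries per row, with $\log p\ll d\ll p$. The covariance spectrum is bounded away from zero and infinity, and the sample size $n$ is proportional to $d\log(p/d)$. For every root, and more generally for every Lipschitz spectral link, a one-dimensional variational formula gives the limiting mutual information. Outside countably many sample-size ratios it also gives the limiting Bayes risk under the entropy loss. When the weights have equal magnitude, there is an all-or-nothing transition at $n=d\log(p/d)/\log(\mathrm{AM}/\mathrm{GM})$, where AM and GM are the limiting arithmetic and geometric means of the covariance eigenvalues. Thresholding the sample correlations reaches this point when the precision matrix itself is sparse, and for no other root.

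*Keywords:* All-or-nothing transition, Entropy loss, Free probability, Gaussian Graphical Model, Matrix root.

## 1. Introduction

Estimating a precision matrix $\Omega=\Sigma^{-1}$ from fewer observations than variables requires structure. The usual assumption is that $\Omega$ is sparse, which leads to the graphical lasso (Friedman et al. 2008). Avagyan et al. (2017) apply this method to the $k$-th root of the sample covariance matrix, in order to reduce the spread of its eigenvalues. Their analysis rests on a different assumption, namely that $\Omega^{1/k}$ is sparse. Two questions follow: how many observations does a sparse root require, and how does the answer depend on the root and on the spread?

Earlier results fall into two groups. The first gives orders of magnitude. Rothman et al. (2008) bound the squared Frobenius error by a multiple of $(p+s)\log p/n$, where $s$ counts the non-zero entries. Avagyan et al. (2017) obtain the same rate for sparse roots, under an entrywise hypothesis on the root of the sample covariance matrix. Zwiernik (2023) gives convex estimators and rates for linear restrictions on general spectral transformations of $\Sigma$. For $k=1$, the order of the sample size needed for graph selection is studied by Wang et al. (2010), Anandkumar et al. (2012) and Misra et al. (2020). Since the root and the spread enter through the constants, results of this type do not settle the two questions.

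The second group gives exact thresholds in other problems. These include sparse regression (Gamarnik and Zadik 2017; Reeves et al. 2019), rank-one spiked models (Barbier et al. 2020) and hidden weighted graphs (Hou and Liu 2026). In our problem the data depend on a nonlinear function of a full-rank random matrix whose law is not rotation invariant. Barbier et al. (2024) describe the difficulties of this situation.

In this paper, we solve the problem for random sparse roots with $\log p\ll d\ll p$, bounded symmetric weights and bounded condition number. We obtain the exact limiting Bayes risk in the entropy loss, at all but countably many limits of $n/(d\log(p/d))$. For finitely many weight values we also identify the edges that can be recovered. For weights of equal magnitude, the critical sample size is inversely proportional to $\log(\mathrm{AM}/\mathrm{GM})$. In this model, therefore, a larger eigenvalue spread lowers the number of observations needed.

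The proof has two main tools. The first is a dimension-free relation between mutual information and the entropy loss, valid for any prior with bounded spectrum. It plays the role of the I-MMSE formula of Guo et al. (2005). The second shows that the edges which cannot be located are asymptotically free, over the diagonal, from all bounded matrices computed from the data.

The paper proceeds as follows. Section 2 introduces the model. Section 3 states the results and works out the cases $k=1$ and $k=2$. Section 4 concludes, and Appendix A contains the proofs.

## 2. Sparse *k*-root framework

We first fix the notation. For a matrix $M$, $\|M\|_2$ is the Frobenius norm and $\|M\|_{\rm spec}$ the spectral norm. For a random $p\times p$ matrix we put $\tau_p(M)=p^{-1}E\,\mathrm{trace}(M)$ and $\|M\|_\tau^2=p^{-1}E\|M\|_2^2$. Shannon entropy, differential entropy and mutual information are $H$, $h$ and $I(\cdot\,;\cdot)$. The semicircle law on $[-2,2]$ is $\mu$, and $U_0=1$, $U_1(x)=x,\dots$ are its orthonormal polynomials.

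Let $A$ be symmetric with zero diagonal. Independently for each pair $i<j$, the pair is an *edge* with probability $d/p$. On an edge, $A_{ij}=w_{ij}/\sqrt d$ with $w_{ij}\sim\nu$, and otherwise $A_{ij}=0$. The edge set is $\mathcal E$. Given $A$, we observe independent vectors $\mathbf X=(X_1,\dots,X_n)$ with law $N(0,\Sigma)$, where $\Sigma=g(A)$. We assume:

A1: $d/\log p\to\infty$, $d/p\to0$ and $n/(d\log(p/d))\to c\in(0,\infty)$.

A2: $\nu$ is symmetric, has unit variance, has no atom at zero, and is supported in $[-B,B]$.

A3: $g:\mathbb R\to[a,b]$ is Lipschitz and not constant on $[-2,2]$, and $a>0$.

The law $\nu$ and the link $g$ do not depend on $p$. For the sparse root model, fix $0<\sigma<1/2$ and $k>0$, and take $g(x)=(1+\sigma x)^{-k}$ on a neighbourhood of $[-2,2]$. With probability tending to one, this gives $\Omega^{1/k}=I+\sigma A$.

We use the entropy loss
$$\mathrm{KLL}(\widehat\Omega,\Omega)=\mathrm{trace}(\Sigma\widehat\Omega)-\log\det(\Sigma\widehat\Omega)-p .$$
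Given information $\mathcal F$, the Bayes estimator is $E(\Sigma|\mathcal F)^{-1}$, and its risk per variable is
$$R(\mathcal F)=p^{-1}E\,[\log\det E(\Sigma|\mathcal F)-\log\det\Sigma]. \tag{1}$$

The limit of this risk involves two functions on $[0,1]$. With $\gamma_m=\int gU_m\,d\mu$, define
$$g_u=\sum_{m\ge0}\gamma_mu^{m/2}U_m,\qquad K(u)=\int\log g_u\,d\mu-\int\log g\,d\mu . \tag{2}$$
We will see that $K(u)$ is the limiting risk of an oracle that sees randomly chosen edges carrying a fraction $u$ of $\|A\|_2^2$. The function $K$ is continuous and strictly decreasing, with $K(1)=0$ and
$$K(0)=\log\int g\,d\mu-\int\log g\,d\mu=\log(\mathrm{AM}/\mathrm{GM}).$$
Next, let $Q(\theta)=\max\{\int\phi w^2d\nu:0\le\phi\le1,\ \int\phi\,d\nu=\theta\}$. This is the share of $\|A\|_2^2$ carried by the strongest fraction $\theta$ of the edges. Finally, put $H_p=\frac12pd\log(p/d)$ and
$$\Psi(c)=\min_{0\le\theta\le1}\{\theta+cK(Q(\theta))\}. \tag{3}$$

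We call $c$ *regular* if (3) has a unique minimizer $\theta_c$, and then write $u_c=Q(\theta_c)$. Distinct minimizers have distinct values of $K\circ Q$. Hence the regular points are the points where the concave function $\Psi$ is differentiable, and there $\Psi'(c)=K(u_c)$. All but countably many $c$ are regular.

## 3. Main Results

### 3.1. Bayes risk and recovery

**Theorem 1.** *Under A1–A3, $I(A;\mathbf X)/H_p\to\Psi(c)$. If $c$ is regular, then $R(\mathbf X)\to K(u_c)$.*

**Theorem 2.** *Assume A1–A3, let $\nu$ have finite support, and let $c$ be regular. Then $\theta_c=\nu(|w|>w_c)$ for some $w_c\ge0$. Let $A^+$ be the restriction of $A$ to the edges with $|w_{ij}|>w_c$.*

*(i) Any set of pairs computed from $\mathbf X$, of expected size $O(pd)$, contains on average $o(pd)$ edges of $A-A^+$.*

*(ii) $\|E(\Sigma|\mathbf X)-g_{u_c}(A^+/\sqrt{u_c})\|_\tau\to0$.*

*(iii) If $\gamma_1\ne0$, which holds for every root, there is an estimator that differs from $A^+$ in $o(pd)$ entries on average.*

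Here $g_u$ is extended by constants outside $[-2,2]$, and the matrix in (ii) is $\gamma_0I$ when $u_c=0$.

**Corollary 1.** *Assume A1–A3 with $w_{ij}=\pm1$. Then $\Psi(c)=\min\{1,cK(0)\}$. If $cK(0)<1$, then $R(\mathbf X)\to K(0)$, the risk of the best fixed multiple of the identity. If $cK(0)>1$, then $R(\mathbf X)\to0$, and if also $\gamma_1\neq0$, all but $o(pd)$ entries of $A$ can be recovered.*

The root does not have to be known in advance.

**Corollary 2.** *Assume A1 and A2, and fix finitely many links satisfying A3 for which $c$ is regular. A single estimator attains the limiting risk of Theorem 1 under each of them.*

### 3.2. Information and the entropy loss

The next result does not use A1–A3.

**Theorem 3.** *Let $\Sigma$ be any random matrix with $aI\preceq\Sigma\preceq bI$, where $a>0$, and let $D$ be any side information. Given $(\Sigma,D)$, let $X_1,X_2,\dots$ be independent $N(0,\Sigma)$ vectors. There is a constant $C$, depending only on $a$ and $b$, such that for all $p$ and $M\ge1$,*
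$$R(D,X_1,\dots,X_M)-\frac C{\sqrt M}\ \le\ \frac2p\,I(\Sigma;X_1|D)\ \le\ R(D).$$

### 3.3. Comparison with correlation thresholding

Let $S=n^{-1}\sum X_mX_m^T$, $\widehat\rho_{ij}=S_{ij}/\sqrt{S_{ii}S_{jj}}$ and $\kappa=\gamma_1/\gamma_0$. For fixed $\zeta>0$, consider the rule that keeps the pairs with $|\widehat\rho_{ij}|>\zeta\sqrt{\log(p/d)/n}$.

**Proposition 1.** *Assume A1–A3 and let $\nu$ have finite support.*

*(i) The expected number of non-edges kept, divided by $pd$, tends to $0$ if $\zeta^2>2$ and to $\infty$ if $\zeta^2<2$. The fraction kept among the edges of weight $w$ tends to $1$ if $c\kappa^2w^2>\zeta^2$ and to $0$ if $c\kappa^2w^2<\zeta^2$.*

*(ii) If $1/g$ is affine on $[-2,2]$, then $K(u)=(1-u)\kappa^2/2$. For regular $c$, the edges of $A^+$ are those with $c\kappa^2w^2>2$, and a polynomial-time estimator attains the limiting Bayes risk.*

*(iii) If $1/g$ is not affine on $[-2,2]$, then $K(0)>\kappa^2/2$.*

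As an illustration, take weights $\pm1$ and write $\sigma=r/(1+r^2)$ with $0<r<1$. The expansion $(1+rx+r^2)^{-1}=\sum(-r)^mU_m(x)$ and the identity $\int\log(1+rx+r^2)\,d\mu=r^2/2$ give Table 1.

Table 1. Critical value of $n/(d\log(p/d))$.

| Sparse matrix | Best estimator, $1/K(0)$ | Thresholding, $2/\kappa^2$ |
|---|---|---|
| $\Omega$ | $2/r^2$ | $2/r^2$ |
| $\Omega^{1/2}$ | $1/(r^2-\log(1-r^2))$ | $1/(2r^2)$ |

For the square root, the ratio of the two sample sizes tends to infinity as $r\to1$.

## 4. Conclusions

We have found the limiting Bayes risk of the sparse random root model when $\log p\ll d\ll p$. For weights of equal magnitude, the root and the conditioning affect the critical sample size only through the ratio of the arithmetic and geometric means of the eigenvalues. Among the roots, $k=1$ is the only one for which correlation thresholding reaches this sample size. We do not know whether another polynomial-time method reaches it when $k\ne1$. Our results do not cover bounded degrees or degrees proportional to $p$.

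## Appendix A. Analytical Results

We begin with Theorem 3, which is used for Theorem 1. The rotation of two samples in its proof is the device of Geng and Nair (2014).

**Proof of Theorem 3:** The upper bound holds because the Gaussian law maximizes entropy for a given covariance.

For the lower bound, fix $t\in(0,1]$ and put $\mathcal F_j=\sigma(D,X_1,\dots,X_j)$ and $\Theta=(\Sigma+tI)^{-1}$. Let $y$ be a fresh $N(0,\Sigma+tI)$ vector. For random vectors write $\|v\|^2=p^{-1}E|v|^2$. The function
$$G_j(y)=E(\Theta y\,|\,\mathcal F_j,y)$$
is minus the gradient of the log-density of $y$ given $\mathcal F_j$. The sequence $G_j(y)$ is a martingale with $\|G_j(y)\|^2\le1/a$. Hence, for some $j<M$,
$$\|G_{j+1}(y)-G_j(y)\|^2\le\eta:=1/(aM). \tag{A.1}$$
Write $G=G_j$.

We first show that $G$ is nearly linear. Let $y'=X_{j+1}+\sqrt t\,z$, with $z$ standard normal, and let $\widehat\Theta=E(\Theta|\mathcal F_j,y,y')$. By (A.1), $\|G(y)-\widehat\Theta y\|^2\le\eta$. Given $(\Sigma,\mathcal F_j)$, the pair $y^\pm=(y\pm y')/\sqrt2$ has the same law as $(y,y')$, and it generates the same $\sigma$-field. So the same bound holds for $y'$ and $y^+$, with the same matrix $\widehat\Theta$. Therefore
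$$\|G(y^+)-(G(y)+G(y'))/\sqrt2\|\le(1+\sqrt2)\sqrt\eta .$$
Conditionally on $(\Sigma,\mathcal F_j)$, expand $G=\sum_mG^{(m)}$ in Hermite components for the law of $y$. Conditioning also on $y^+$ turns the last difference into $\sum_m(1-2^{(1-m)/2})G^{(m)}(y^+)$. The coefficients with $m\ne1$ are bounded away from zero. Thus $\|G(y)-\Lambda y\|^2\le C\eta$ for a matrix $\Lambda$ depending on $(\Sigma,\mathcal F_j)$.

Next, one observation suffices to learn $\Lambda$. The matrix
$$\widehat\Lambda=t^{-1/2}E_z\,[G(X_{j+1}+\sqrt t\,z)\,z^T]$$
is $\mathcal F_{j+1}$-measurable, and $\widehat\Lambda-\Lambda=t^{-1/2}E_z[(G(y')-\Lambda y')z^T]$. Bessel's inequality gives $\|\widehat\Lambda-\Lambda\|_\tau^2\le C\eta/t$. Since $y$ is fresh, this and (A.1) yield $\|G_{j+1}(y)-\widehat\Lambda y\|^2\le C\eta/t$.

Let $V=E(\Sigma|\mathcal F_{j+1})+tI$. Because $E(G_{j+1}(y)y^T|\mathcal F_{j+1})=I$, the best approximation of $G_{j+1}(y)$ by an $\mathcal F_{j+1}$-measurable linear map is $V^{-1}y$. By the Gaussian logarithmic Sobolev inequality, the expected relative entropy of the law of $y$ given $\mathcal F_{j+1}$ with respect to $N(0,V)$ is then at most $Cp\eta/t$. Consequently,
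$$\frac2pI(\Sigma;y|\mathcal F_{j+1})\ge\frac1pE[\log\det V-\log\det(\Sigma+tI)]-\frac{C\eta}t\ge R(\mathcal F_M)-\frac ta-\frac{C\eta}t .$$
The left side is at most $\frac2pI(\Sigma;X_1|D)$, by data processing and the conditional independence of the samples. Take $t=M^{-1/2}$. ∎

**Proof of Theorem 1:** Until Step 6 we assume that $\nu$ has finite support. The edges of *class* $\alpha\in\{1,\dots,J\}$ are those with $|w|=w_\alpha$, and $\nu_\alpha=\nu(|w|=w_\alpha)$. For a set $\mathcal J$ of classes, put $\nu(\mathcal J)=\sum_{\mathcal J}\nu_\alpha$ and $q(\mathcal J)=\sum_{\mathcal J}\nu_\alpha w_\alpha^2$.

We have $H(A)=(1+o(1))H_p$. We also use the following consequence of the subadditivity and concavity of entropy.

(E) A random set of pairs of expected size $(\theta+o(1))pd/2$, with marks in a fixed finite set, has entropy at most $(\theta+o(1))H_p$.

*Step 1: the limit algebra.* A *colouring* gives each edge one of finitely many colours, independently and with probabilities that depend only on its class. Let $\mathcal E_l$ be the edges of colour $l$, let $A_l$ be the restriction of $A$ to them, and put $v_l=\lim\|A_l\|_\tau^2$.

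Bandeira and van Handel (2016, Corollary 3.12) bound the norm of a matrix with independent, bounded, symmetrically distributed entries. For every $\epsilon>0$, their bound gives
$$P(\|A_l\|_{\rm spec}>2(1+\epsilon)\sqrt{v_l}+x)\le p\exp(-c_\epsilon dx^2/B^2).$$
By A1, $\|A_l\|_{\rm spec}\le2\sqrt{v_l}+o_P(1)$, and all moments of this norm are bounded. Also $|\mathcal E|\le pd$ with probability tending to one, and $|\mathcal E|/(pd)$ has bounded moments. These facts turn the convergences in probability below into convergences in mean.

Call a sequence of matrices $F$ *diffuse* if, for every $C$,
$$E\max_{|\mathcal L|\le Cpd}\ p^{-1}\sum_{(i,j)\in\mathcal L}|F_{ij}|^2\to0 ,$$
where diagonal positions are allowed in $\mathcal L$. This property is preserved under sums and under approximation in $\|\cdot\|_\tau$.

**Lemma 1.** *Let $P$ be a product of the matrices $A_l$. Then $p^{-1}\mathrm{trace}(P)$ converges in mean square to the corresponding moment $\tau(P)$ of free semicircular variables with variances $v_l$. Moreover, $P-\tau(P)I-\sum_l\beta_lA_l$ is diffuse for some constants $\beta_l$.*

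**Proof of Lemma 1:** Write $P_{ij}$ as a sum over walks, and cut each walk at its visits to $\{i,j\}$. This expresses $P_{ij}$ as a finite sum of products of three kinds of factors:

- *direct steps* $(A_l)_{ij}$;
- *returns* $\xi_{l,i}^TY\xi_{l',i}$ and $\xi_{l,j}^TY\xi_{l',j}$;
- *crossings* $\xi_{l,i}^TY\xi_{l',j}$, when $i\neq j$.

Here $\xi_{l,i}$ is column $i$ of $A_l$ without the coordinates $i,j$, and $Y$ is a product of the matrices with these rows and columns deleted. The coordinates of the vectors $\xi$ are symmetric, with second moments at most $1/p$ and fourth moments at most $B^4/(pd)$.

Given $Y$, a return has mean $\mathbf 1_{l=l'}v_l\,p^{-1}\mathrm{trace}(Y)$ and variance at most $C\|Y\|_{\rm spec}^2/d$. For $i=j$ only returns occur. Deleting a row and a column changes normalized traces by $O_P(1/p)$. Induction on the length of $P$ therefore shows that $P_{ii}$ converges in mean square. The limits obey the recursion for colour-respecting non-crossing pairings, so they equal $\tau(P)$.

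Let $i\ne j$. In the terms with one direct step and no crossing, $(A_l)_{ij}$ is multiplied by a polynomial in returns. This polynomial is independent of the pair's weight and colour, and converges to a constant $\beta_l$. The other terms without a crossing contain at least three direct steps. Together, the terms without a crossing equal $\sum\beta_lA_l$ up to $o(1)$ in $\|\cdot\|_\tau$.

Given $Y$, the fourth moment of a crossing is at most
$$\frac3{p^2}E|Y\xi_{l',j}|^4+\frac{B^4}{pd}E\sum_{i'}(Y\xi_{l',j})_{i'}^4\le C\|Y\|_{\rm spec}^4\Big(\frac1{p^2}+\frac1{pd^2}\Big).$$
On the event that all spectral norms are bounded, the remaining terms are bounded by a constant times a sum of absolute crossings. By the Cauchy–Schwarz inequality, their largest sum of squares over $Cpd$ positions is $O_P(\sqrt{pd(1+p/d^2)})=o_P(p)$. ∎

From now on, limits are taken along an arbitrary free ultrafilter. A limit that is the same for all ultrafilters is an ordinary limit.

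Let $\mathcal M$ be the tracial ultraproduct of the algebras of bounded random matrices (Brown and Ozawa 2008). Its elements are sequences with uniformly bounded spectral norm, and its trace is $\tau=\lim\tau_p$. We identify two sequences when their difference tends to zero in $\|\cdot\|_\tau$. It is a von Neumann algebra, and each von Neumann subalgebra has a trace-preserving conditional expectation. Below, "algebra" means von Neumann subalgebra.

By Lemma 1, the $A_l$ are free semicircular elements of $\mathcal M$. Let $Z$ be in the algebra they generate, let $D$ be any bounded diagonal sequence, and let $\tilde A_l$ be the restriction of $A_l$ to any random set of edges, with $\lim\|\tilde A_l\|_\tau^2=\vartheta v_l$. Lemma 1 and approximation by polynomials give
$$\tau(DZ)=\tau(D)\tau(Z),\qquad\lim\tau_p(\tilde A_lZ)=\vartheta\,\tau(A_lZ). \tag{A.2}$$

For positive invertible $V,\Theta\in\mathcal M$, the inequality $\log x\le x-1$ applied to $V^{1/2}\Theta V^{1/2}$ gives
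$$\tau(\log V)\le\tau(\Theta V)-\tau(\log\Theta)-1, \tag{A.3}$$
with equality only if $\Theta=V^{-1}$. Thus, over an algebra onto which $\Sigma$ has conditional expectation $V$, the entropy loss is uniquely minimized by $V^{-1}$. The minimum is $\tau(\log V)-\tau(\log\Sigma)$.

We also use the fact that $u^{m/2}U_m(x/\sqrt u)$, a polynomial in $(x,u)$, is a martingale along free Brownian motion (Biane 1998). If some colours have sum $A'$ and total variance $u$, the conditional expectation of $\Sigma$ onto the algebra they generate is therefore $g_u(A'/\sqrt u)$. Its inverse has loss $K(u)$. In particular $a\le g_u\le b$, so $K$ is continuous. Since $\int g_u^2d\mu$ is strictly increasing, (A.3) shows that $K$ is strictly decreasing.

*Step 2: the upper bound.* Give colour 1 to the strongest fraction $\theta$ of the edges, breaking ties at random, so that $v_1=Q(\theta)$. By (E) and the upper bound of Theorem 3,
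$$I(A;\mathbf X)\le H(A_1)+\frac{np}2R(A_1)\le\big(\theta+cK(Q(\theta))+o(1)\big)H_p .$$

*Step 3: revealing all the cheap edges.* A *hint* is a random variable $W$, defined jointly with $(A,\mathbf X)$, together with a set $\mathcal S\subset\mathcal E$ such that $(\mathbf X,W)$ determines the restriction $A_{\mathcal S}$. Its *cost* is $I(A;W|\mathbf X)/H_p$.

Let $\varphi_p(\eta)$ be the supremum of $2E|\mathcal S|/(pd)$ over hints of cost at most $\eta$. Put $\varphi(\eta)=\lim\varphi_p(\eta)$ and $\varphi_*=\inf_{\eta>0}\varphi(\eta)$. Let $m_p$ be the largest $m\le p$ with $\varphi_p(1/m)\ge\varphi_*-1/m$, so that $m_p\to\infty$. Choosing nearly optimal hints of cost at most $1/m_p$, we obtain a sequence $(W,\mathcal S)$ with vanishing cost and $2E|\mathcal S|/(pd)\to\varphi_*$. We fix this sequence.

Suppose that $W$ is extended to a hint of limiting cost at most $\eta$, where $\eta>0$. Suppose also that $\mathbf X$ and this extension determine a list $\mathcal L$ of pairs with $E|\mathcal L|=O(pd)$. Revealing $A$ on $\mathcal L$ adds entropy $O(pd)=o(H_p)$. Hence
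$$\lim\frac2{pd}E|(\mathcal L\cap\mathcal E)\setminus\mathcal S|\le\varphi(2\eta)-\varphi_*, \tag{A.4}$$
and the right side tends to zero with $\eta$.

Fix $M\ge0$, and let $\mathcal F$ be generated by $\mathbf X$, $W$ and $M$ fresh samples. Draw a colouring independently of these, given $A$. Let $\mathcal G$ be generated by $\mathcal F$ and the colours of the edges in $\mathcal S$. These additions carry information $O(Mp+pd)$, so the cost still vanishes.

Let $\mathcal B_0$ be the algebra generated by the bounded $\mathcal G$-measurable sequences and by *all* bounded diagonal sequences on the present probability space. Let $\tilde A_l$ be the restriction of $A_l$ to $\mathcal E_l\setminus\mathcal S$.

The next lemma is a form of freeness over the diagonal (compare Au et al. 2021). Its proof reveals a small random sample of edges, as in the pinning method of Montanari (2008).

**Lemma 2.** *Let $Z,Z'$ belong to the algebra generated by $\mathcal B_0$ and the $A_{l'}$ with $l'\ne l$. Then:*

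*(i) $\tilde A_l=A_l-E(A_l|\mathcal G)$ in $\mathcal M$. In particular, its norm in $\mathcal M$ is at most $4\sqrt{v_l}$.*

*(ii) $\tau(\tilde A_lZ)=0$.*

*(iii) If $\tau(DZ)=z\tau(D)$ and $\tau(DZ')=z'\tau(D)$ for all diagonal $D$, then $\tau(\tilde A_lZ\tilde A_lZ')=zz'\tau(\tilde A_l^2)$.*

**Proof of Lemma 2:** For $l'\ne l$, define
$$\Pi=\max_{\pi,\pi'}\#\{(i,j):\{i,j\}\in\mathcal E_{l'},\ \{\pi i,\pi'j\}\in\mathcal E_l\},$$
where $\pi,\pi'$ range over all permutations. Given $\mathcal E_{l'}$, the other pairs lie in $\mathcal E_l$ independently, each with probability at most $2d/p$. If $|\mathcal E_{l'}|\le pd$, the count for fixed $\pi,\pi'$ is dominated by twice a $\mathrm{Bin}(\lceil2pd\rceil,2d/p)$ variable. It exceeds $2\epsilon pd$ with probability at most $(Cd/(\epsilon p))^{\epsilon pd}$. A union bound over $(p!)^2$ choices and A1 give $\Pi=o_P(pd)$.

Consider a word $Z=M_0A_{l_1}M_1\cdots A_{l_m}M_m$, where all $l_r\neq l$ and each $M_r$ is a product of generators of $\mathcal B_0$. Rounding the diagonal factors to a fixed fine grid changes $Z$ arbitrarily little. The rounded factors have entropy $O(p)$, so we may add them to the hint.

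For each $r$, independently, obtain $A^{(r)}$ by keeping each edge of $A_{l_r}$ with probability $\delta$. Let $\widehat Z$ be the word with each $A_{l_r}$ replaced by $A^{(r)}/\delta$. By (E), $\widehat Z$ is determined by $\mathbf X$ and a hint of limiting cost at most $\eta=(m+1)\delta$. Moreover, $\|\widehat Z\|_\tau\le C_\delta$.

We claim that
$$p^{-1}E\sum_{(i,j):\{i,j\}\in\mathcal E_l}|Z_{ij}-\widehat Z_{ij}|^2\to0. \tag{A.5}$$
Replacing one factor at a time, $Z-\widehat Z$ is a sum of terms $Y(A_{l_r}-A^{(r)}/\delta)Y'$, where $Y$ and $Y'$ do not involve the $r$-th subsampling. Average over this subsampling only. The sum of squares of such a term over $\mathcal E_l$ is then at most
$$\frac{2B^2}{\delta d}\sum_{(i,j):\{i,j\}\in\mathcal E_l}\ \sum_{(i',j'):\{i',j'\}\in\mathcal E_{l_r}}|Y_{ii'}|^2|Y'_{j'j}|^2 .$$
The matrix $(|Y_{ii'}|^2/\|Y\|_{\rm spec}^2)$ is doubly substochastic. By Birkhoff's theorem it is entrywise dominated by an average of permutation matrices, and the same holds for $Y'$. The last display is therefore at most $2B^2\|Y\|_{\rm spec}^2\|Y'\|_{\rm spec}^2\Pi/(\delta d)$. This proves (A.5).

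Let $\mathcal L$ consist of the pairs with $|\widehat Z_{ij}|$ or $|\widehat Z_{ji}|$ larger than $\epsilon/\sqrt d$. Then $E|\mathcal L|\le C_\delta^2pd/\epsilon^2$. Split the sum defining $\tau_p(\tilde A_lZ)$ according to membership in $\mathcal L$. On $\mathcal L$ use the Cauchy–Schwarz inequality and (A.4), and outside $\mathcal L$ use (A.5). We get
$$\lim|\tau_p(\tilde A_lZ)|\le B\sqrt{\varphi(2\eta)-\varphi_*}\,\lim\|Z\|_\tau+B\epsilon .$$
Letting $\epsilon,\delta\to0$ shows that the limit is zero.

When $m=0$, this argument applies to any $\mathcal G$-measurable $Z$ with $\|Z\|_\tau$ bounded. The choice $Z=E(\tilde A_l|\mathcal G)$ gives $\|E(\tilde A_l|\mathcal G)\|_\tau\to0$. Since $A_l-\tilde A_l$ is $\mathcal G$-measurable, (i) follows. Linear combinations of words are dense in the algebra for the trace $2$-norm, which gives (ii).

For (iii), split colour $l$ into two colours with new fair coins, so that $\tilde A_l=\tilde A'+\tilde A''$. Parts (i) and (ii), applied to the refined colouring, give $\tau(\tilde A'Z\tilde A''Z')=\tau(\tilde A''Z\tilde A'Z')=0$. We may thus replace both factors $\tilde A_l$ by $\tilde A'-\tilde A''$, whose edges carry independent random signs. As $Z$ and $Z'$ do not depend on the coins, averaging over them gives
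$$\tau(\tilde A_lZ\tilde A_lZ')=\lim p^{-1}E\sum_{i\ne j}(\tilde A_l)_{ij}^2\,(Z_{jj}Z'_{ii}+Z_{ji}Z'_{ji}).$$
The second product contributes at most $B^2\|Z\|_\tau\|Z'\|_\tau/d\to0$. The diagonal parts of $Z$ and $Z'$ converge to $zI$ and $z'I$ in $\|\cdot\|_\tau$. Since $\sum_j(\tilde A_l)_{ij}^2\le\|A\|_{\rm spec}^2$ for each $i$, the first product contributes $zz'\tau(\tilde A_l^2)$. ∎

*Step 4: the risk left by the hidden edges.* Let $s_\alpha$ be the limiting expected number of class $\alpha$ edges in $\mathcal S$, divided by $\nu_\alpha pd/2$. For $0<\lambda<1$ put $\mathcal J_\lambda=\{\alpha:s_\alpha>\lambda\}$, so that $\varphi_*=\int_0^1\nu(\mathcal J_\lambda)\,d\lambda$. The ordering used in the next proof is the greedy one of Edmonds (1970).

**Lemma 3.** $\displaystyle\lim R(\mathcal F)\ge\int_0^1K(q(\mathcal J_\lambda))\,d\lambda$.

**Proof of Lemma 3:** Hold $\mathcal F$ and $\mathcal S$ fixed. Both sides are then continuous under uniform approximation of $g$ on $[-2,2]$, so we may assume that $\Sigma$ is a positive polynomial in $A$.

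Number the classes so that $s_1\ge\dots\ge s_J$. Split each class uniformly into $L$ colours, and number the $JL$ colours class by class. Then $v_l\le1/L$. If colour $l$ belongs to class $\alpha$, put $\vartheta_l=1-s_\alpha$, so that $\tau(\tilde A_l^2)=\vartheta_lv_l$. Let $u_l=v_1+\dots+v_l$.

We compare two sequences of conditional expectations of $\Sigma$. Let $V_l$ be the one onto the algebra $\mathcal A_l$ generated by $A_1,\dots,A_l$. Let $\Sigma_l$ be the one onto the algebra $\mathcal B_l$ generated by $\mathcal A_l$ and $\mathcal B_0$. Then $\Sigma_{JL}=\Sigma$, and (A.3) gives
$$\lim R(\mathcal F)\ge\sum_{l=1}^{JL}\big[\tau(\log\Sigma_{l-1})-\tau(\log\Sigma_l)\big]. \tag{A.6}$$

Fix $l$, and write $V=V_{l-1}$ and $\Delta=V_l-V$. By Step 1, $V_l=f(A_1+\dots+A_l,u_l)$ for a fixed polynomial $f$. Let $\partial(Y)$ be the derivative of $f(\cdot,u_{l-1})$ at $A_1+\dots+A_{l-1}$ in the direction $Y$. Then $\Delta=\partial(A_l)+O(1/L)$ in norm. Define
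$$\Phi(Y)=V^{-1}\partial(Y)V^{-1}=\sum_rP_rYP'_r,$$
a finite sum with $P_r,P'_r\in\mathcal A_{l-1}$.

We have $\tau(V^{-1}\Delta)=0$, and freeness gives $\tau(\Phi(A_l)\Sigma)=\tau(\Phi(A_l)\Delta)$. A second-order expansion of the logarithm yields
$$\begin{aligned}K(u_{l-1})-K(u_l)&=\tfrac12\tau\big((V^{-1}\Delta)^2\big)+O(L^{-3/2})\\&=\tau(\Phi(A_l)\Sigma)-\tfrac12\tau\big((\Phi(A_l)V)^2\big)+O(L^{-3/2}).\end{aligned} \tag{A.7}$$

Now let $T=\Phi(\tilde A_l)$. By Lemma 2(i), $T$ is a self-adjoint element of $\mathcal B_l$ with norm $O(L^{-1/2})$. By Lemma 2(ii), $\tau(T\Sigma_{l-1})=0$. For large $L$, apply (A.3) to $\Sigma_l$ with $\Theta=\Sigma_{l-1}^{-1}-T$. Since $\tau(\Theta\Sigma_l)=1-\tau(T\Sigma)$, we obtain
$$\tau(\log\Sigma_{l-1})-\tau(\log\Sigma_l)\ge\tau(T\Sigma)-\tfrac12\tau\big((T\Sigma_{l-1})^2\big)-O(L^{-3/2}). \tag{A.8}$$

By (A.2), $\tau(T\Sigma)=\vartheta_l\,\tau(\Phi(A_l)\Sigma)$. For the quadratic term, recall that every diagonal $D$ lies in $\mathcal B_0$. Hence (A.2) gives
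$$\tau(DP'_r\Sigma_{l-1}P_{r'})=\tau(DP'_r\Sigma P_{r'})=\tau(D)\,\tau(P'_rVP_{r'}).$$
Lemma 2(iii) therefore applies, and
$$\tau\big((T\Sigma_{l-1})^2\big)=\vartheta_lv_l\sum_{r,r'}\tau(P'_rVP_{r'})\,\tau(P'_{r'}VP_r)=\vartheta_l\,\tau\big((\Phi(A_l)V)^2\big).$$
The last equality holds because $A_l$ is free from $\mathcal A_{l-1}$.

Comparing with (A.7), the right side of (A.8) equals $\vartheta_l[K(u_{l-1})-K(u_l)]+O(L^{-3/2})$, uniformly in $l$. Sum over $l$ in (A.6) and let $L\to\infty$. With $q_\alpha=q(\{1,\dots,\alpha\})$,
$$\lim R(\mathcal F)\ge\sum_\alpha(1-s_\alpha)\,[K(q_{\alpha-1})-K(q_\alpha)].$$
Finally, write $1-s_\alpha=\int_0^1\mathbf 1\{s_\alpha\le\lambda\}\,d\lambda$. For each $\lambda$ the sum telescopes to $K(q(\mathcal J_\lambda))$. ∎

*Step 5: the lower bound.* The hint has vanishing cost and determines $A_{\mathcal S}$ together with $\mathbf X$, so
$$I(A;\mathbf X)\ge I(A;A_{\mathcal S})+I(A;\mathbf X|A_{\mathcal S})-o(H_p). \tag{A.9}$$
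By (E), the first term is at least $H(A)-H(A-A_{\mathcal S})\ge(\varphi_*-o(1))H_p$. The second is at least $h(\mathbf X|A_{\mathcal S})-h(\mathbf X|A)$.

The set $\mathcal S$ depends on the samples. We control this dependence by the entropy continuity argument of Polyanskiy and Wu (2016). Let $X'$ be a fresh sample, let $D_m=(A_{\mathcal S},X_1,\dots,X_{m-1})$, and let $f_m$ be the density of $X'$ given $D_m$. Put $\epsilon_m=I(X_m;\mathcal S|A,X_1,\dots,X_{m-1})$. Then
$$\sum_m\epsilon_m\le H(\mathcal S|A)\le E|\mathcal E|\log2\le pd .$$

The number $\epsilon_m$ is the expected relative entropy of the law of $X_m$ given $(A,D_m)$ with respect to $N(0,\Sigma)$. By convexity of relative entropy,
$$h(X_m|D_m)\ge-E\log f_m(X_m)-\epsilon_m .$$
The inequality of Talagrand (1996) states that the squared quadratic transportation distance to $N(0,\Sigma)$ is at most $2b$ times the relative entropy. So we can couple $X_m$ and $X'$, given $(A,D_m)$, with $E|X_m-X'|^2\le2b\epsilon_m$. The density $f_m$ is a mixture of centered Gaussian densities, and hence $|\nabla\log f_m(x)|\le|x|/a$. It follows that
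$$h(X_m|D_m)\ge h(X'|D_m)-\epsilon_m-C\sqrt{p\epsilon_m},\qquad h(X'|D_m)\ge h(X'|\mathbf X,W).$$

The errors sum to at most $pd+Cp\sqrt{nd}=o(H_p)$. By Theorem 3,
$$I(A;\mathbf X|A_{\mathcal S})\ge n\,I(\Sigma;X'|\mathbf X,W)-o(H_p)\ge\frac{np}2\Big(R(\mathcal F)-\frac C{\sqrt M}\Big)-o(H_p).$$
Insert this in (A.9), apply Lemma 3, and let $M\to\infty$. Together with Step 2, we get
$$\Psi(c)\ge\lim\frac{I(A;\mathbf X)}{H_p}\ge\int_0^1\big[\nu(\mathcal J_\lambda)+cK(q(\mathcal J_\lambda))\big]\,d\lambda\ge\Psi(c). \tag{A.10}$$
The last inequality holds because $q(\mathcal J)\le Q(\nu(\mathcal J))$.

*Step 6: general weights and the risk.* Let $\nu$ satisfy A2. Couple its weights with finitely supported weights that satisfy A2 and differ from them by at most $\epsilon$. This changes $Q$ by $O(\epsilon)$ uniformly, and $A$ by at most $\epsilon$ in $\|\cdot\|_\tau$.

Lipschitz functions of symmetric matrices are Lipschitz in the Frobenius norm. Applying this to $\log g$ shows that $h(\mathbf X|A)$ changes by $O(\epsilon np)$. Applying it to $\sqrt g$ couples the two data matrices within mean squared distance $O(\epsilon^2np)$.

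Both data densities satisfy $|\nabla\log f(x)|\le|x|/a$. Entropy is at most cross-entropy, so the coupling shows, in both directions, that $h(\mathbf X)$ changes by $O(\epsilon np)$. Letting $\epsilon\to0$ proves the first claim of the theorem.

Let $\iota_m=\frac2pI(\Sigma;X_{m+1}|X_1,\dots,X_m)$. This sequence is nonincreasing in $m$. The first claim holds for every $c$, so comparison with difference quotients of $\Psi$ gives $\iota_n\to\Psi'(c)$ and $\iota_{n-M}\to\Psi'(c)$ at regular $c$. Theorem 3 gives $\iota_n\le R(\mathbf X)\le\iota_{n-M}+C/\sqrt M$. Letting $M\to\infty$ concludes the proof. ∎

**Proof of Theorem 2:** Equality holds in (A.10), and $K$ is strictly decreasing. Hence, for almost every $\lambda$, we have $\nu(\mathcal J_\lambda)=\theta_c$ and $q(\mathcal J_\lambda)=Q(\theta_c)$. This forces $\mathcal J_\lambda$ to be the set of strongest classes with total mass $\theta_c$, which defines $w_c$.

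Thus $s_\alpha=1$ on these classes and $s_\alpha=0$ on the others, that is, $\|A_{\mathcal S}-A^+\|_\tau\to0$. Part (i) now follows from (A.4).

Take $M=0$, and consider the algebra of $\mathcal F$-measurable sequences. It contains $A^+$ and $E(\Sigma|\mathbf X)$. The inverses of $g_{u_c}(A^+/\sqrt{u_c})$ and $E(\Sigma|\mathbf X)$ both have loss $K(u_c)$, by Step 1 and Theorem 1. By Lemma 3, no element of this algebra has a smaller loss. The equality case of (A.3) gives (ii).

By (ii) and Lemma 1, $E(\Sigma|\mathbf X)-\gamma_0I-\gamma_1A^+$ is diffuse. For each $\epsilon>0$, it therefore has on average $o(pd)$ entries larger than $\epsilon/\sqrt d$ in absolute value. Rounding the off-diagonal entries of $\sqrt d\,E(\Sigma|\mathbf X)/\gamma_1$ to the nearest point of $\{0\}\cup\mathrm{supp}(\nu)$ proves (iii). ∎

**Proof of Corollary 1:** With one class, the integrand in (A.10) is either $1$ or $cK(0)$. These are also the values of (3) at $\theta=1$ and $\theta=0$. Hence $\Psi(c)=\min\{1,cK(0)\}$, every $c\ne1/K(0)$ is regular, and Theorems 1 and 2 apply. ∎

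**Proof of Corollary 2:** Choose the link uniformly at random from the list. Then $I(\Sigma;\mathbf X)$ differs by $O(1)$ from the average of the mutual informations under the separate links. The last paragraph of Step 6 shows that the Bayes risk of this mixture converges to the average of the separate limiting risks. Under each link, the mixture's Bayes estimator has at least the Bayes risk of that link. It must therefore attain each limit. ∎

**Proof of Proposition 1:** By Lemma 1, $\Sigma-\gamma_0I-\gamma_1A$ is diffuse. Also, all degrees are at most $2d$ with probability tending to one. For each $\epsilon>0$, the true correlations thus satisfy $|\rho_{ij}-\kappa A_{ij}|\le\epsilon/\sqrt d$ outside an expected $o(pd)$ pairs.

Given $A$, the statistic $\widehat\rho/\sqrt{1-\widehat\rho^2}$ has the law of $(z+\chi_n\rho/\sqrt{1-\rho^2})/\chi_{n-1}$, where $z$ is standard normal and the three variables are independent. The chi variables lie in $(1\pm\epsilon)\sqrt n$ except with probability $O(e^{-c_\epsilon n})$, which is smaller than any power of $d/p$. A non-exceptional non-edge is therefore kept with probability $(d/p)^{\zeta^2/2+O(\epsilon)}$. For a non-exceptional edge, $\widehat\rho\sqrt{n/\log(p/d)}=\sqrt c\,\kappa w+O(\epsilon)+o_P(1)$. This proves (i).

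If $1/g$ is affine and positive on $[-2,2]$, then $g(x)=\gamma_0/(1-\kappa x+\kappa^2)$ with $|\kappa|<1$, and $\gamma_m=\gamma_0\kappa^m$. The function $g_u$ has the same form, with $\kappa\sqrt u$ in place of $\kappa$. Since $\int\log(1-rx+r^2)\,d\mu=r^2/2$ for $|r|\le1$, we get $K(u)=(1-u)\kappa^2/2$. The minimum in (3) then selects the weights with $c\kappa^2w^2>2$, and regularity excludes equality.

Apply the rule with $\zeta^2$ slightly larger than 2, and round $\sqrt d\,\widehat\rho_{ij}/\kappa$ to $\mathrm{supp}(\nu)$ on the pairs kept. As $d/n\to0$, the resulting matrix satisfies $\|\widehat A-A^+\|_\tau\to0$. Hence $g_{u_c}(\widehat A/\sqrt{u_c})^{-1}$ has limiting risk $K(u_c)$, which proves (ii).

For (iii), let $\ell\ge0$ be affine with $\int\ell g\,d\mu=\gamma_0$. Jensen's inequality gives $K(0)\ge\int\log\ell\,d\mu$, strictly unless $\ell g$ is constant. If $|\kappa|\le1$, take $\ell(x)=1-\kappa x+\kappa^2$. If $1<|\kappa|<2$, take $\ell(x)=(2-x\,\mathrm{sign}\,\kappa)/(2-|\kappa|)$, for which $\int\log\ell\,d\mu=\frac12-\log(2-|\kappa|)>\kappa^2/2$. ∎
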